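\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\Pto}{\xrightarrow{\mathrm{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Limits of Performance Prediction for ADMM\\at the Phase Transition of Binary Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine for how many iterations the error of the alternating direction method of multipliers (ADMM) can be predicted at the phase transition of binary vector reconstruction.
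We consider the box relaxation with an $M\times N$ Gaussian matrix, zero initialization, and any fixed ADMM parameter.
Hayakawa proposed a scalar prediction driven by a single Gaussian variable, assuming an iterative version of the convex Gaussian min-max theorem.
Without that assumption, we derive the asymptotic mean-square-error (MSE) of both ADMM and the prediction in closed form when the iteration index $k$ diverges, $k=O(N)$, $M/N-1/2=O(k^{-1/2})$, and the noise variance is $O(k^{-1/2}/\log k)$.
In this regime, the ratio of the two errors tends to one if $k=o(N)$, although the prediction can be wrong at $k=2$.
No deterministic prediction can extend this range.
For $M=\lfloor N/2\rfloor$, no noise, and $k$ proportional to $N$, the rescaled MSE has an explicit random limit, and no deterministic sequence is within a constant factor of it with probability tending to one.
For the same noiseless problem with $k\to\infty$ and $k=o(N)$, the MSE is $(2+o(1))/\log k$ and the symbol error rate is $k^{-1/8+o(1)}$, whichever fixed parameter is chosen.
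\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing~\cite{donoho} recovers a structured vector of length $N$ from $M<N$ linear measurements.
In communication systems the vector is often binary, and a standard estimator is the box relaxation~\cite{tan}, which minimizes the squared residual over a cube.
For Gaussian measurements without noise, it has a phase transition at $M/N=1/2$~\cite{wendel,dt,mr}.
The alternating direction method of multipliers (ADMM)~\cite{eb,boyd} is a common solver for this problem, and its speed depends on a parameter $\rho$.

The optimizer of the box relaxation is well understood above the threshold.
Its symbol error rate (SER) was obtained in~\cite{txh} from the convex Gaussian min-max theorem (CGMT)~\cite{gordon,toh}, and a Poisson law for the number of errors was proved in~\cite{hulu}.
To describe the iterates as well, Hayakawa~\cite{hayakawa} proposed a scalar process that predicts the mean-square-error (MSE) and the SER of ADMM and can be used to tune $\rho$.
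A related conjecture appears in~\cite{hayakawa2}.
The process reuses one Gaussian variable at all iterations.
It agrees well with simulations, but its derivation assumes an unproven iterative version of CGMT.

Rigorous predictions for iterative algorithms are usually based on state evolution~\cite{bm}.
The closest work is that of Celentano, Cheng, Pananjady, and Verchand~\cite{ccpv}, who prove a state evolution with finite-sample bounds for sequences of saddle point updates.
Their description gains a new Gaussian variable at every step, and it does not by itself give the behavior after many steps.
For approximate message passing, the analysis of~\cite{rv} covers $o(\log N/\log\log N)$ iterations, and Li and Wei~\cite{liwei} reach $O(N/\log^4N)$ iterations in noisy sparse and robust regression.
These results do not say whether the single-Gaussian prediction is accurate during a long transient, or at which iteration deterministic prediction becomes impossible.

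In this paper, we answer both questions for the binary example of~\cite{hayakawa}, with Gaussian measurements, zero initialization, and fixed $\rho$.
We work in the critical window, where $M/N\to1/2$ and the noise vanishes at rates tied to the iteration index $k$.
There we obtain the error curves of ADMM and of the prediction for all diverging $k=O(N)$.
The prediction gives the correct MSE, including its constant, whenever $k=o(N)$.
When $k$ is proportional to $N$, the true curve depends on a Gaussian fluctuation of the matrix, so that every deterministic prediction fails.
At the noiseless threshold itself, the MSE decays as $2/\log k$ for every fixed $\rho$ as long as $k=o(N)$.
To our knowledge, none of these three statements was known.

The proof does not use state evolution.
Ordinary Gaussian comparison shows that all feasible error vectors with small residual are close to one ray.
We then prove that ADMM must approach the solution along this ray, and that its motion on the ray converges to a one-dimensional gradient flow.
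The main difficulty is to rule out fast convergence from another direction.
Several tools are borrowed.
The energy inequality for ADMM is standard~\cite{eb,davisyin}, and passing to the limit in such inequalities comes from the theory of gradient flows~\cite{ags,ss}.
Gaussian comparison on sets defined by a Wasserstein distance follows~\cite{mm,mz}.
Apart from its random shift, our potential is a rescaled square of the scalar objective in~\cite{txh,hulu}.
The Gaussian fluctuation of the threshold is classical~\cite{wendel,gnp}, and the related restricted singular values are studied in~\cite{al}.

Section~\ref{sec:admm} recalls the algorithm and the prediction.
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:pred} applies it to prediction and tuning.
Section~\ref{sec:ex} gives two examples showing that neither end of the range $1\ll k\ll N$ can be removed.
Section~\ref{sec:conc} concludes, and the appendices contain the proof of the theorem.

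We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and we apply scalar functions and inequalities to vectors element-wise.
The all-one vector is $\one$, and logarithms are natural.
The symbols $\Pto$ and $\Rightarrow$ denote convergence in probability and in distribution, and w.h.p.\ means with probability tending to one.

\section{ADMM-Based Binary Vector Reconstruction}\label{sec:admm}
We observe $\bm y=\bm A\bm x+\bm v\in\R^M$, where $\bm x\in\{1,-1\}^N$ and the noise has variance $\sigma^2$.
Let $\Delta=M/N$.
The box relaxation minimizes $\frac12\|\bm y-\bm A\bm s\|_2^2$ over $\bm s\in[-1,1]^N$.
Starting from $\bm z^{(0)}=\bm w^{(0)}=\bm 0$, ADMM computes
\begin{align}
\bm s^{(k+1)}&=(\bm A^\top\bm A+\rho\bm I)^{-1}\bigl(\bm A^\top\bm y+\rho(\bm z^{(k)}-\bm w^{(k)})\bigr),\label{eq:s}\\
\bm z^{(k+1)}&=\min\bigl(\max(\bm s^{(k+1)}+\bm w^{(k)},-1),1\bigr),\label{eq:z}\\
\bm w^{(k+1)}&=\bm w^{(k)}+\bm s^{(k+1)}-\bm z^{(k+1)}.\label{eq:w}
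\end{align}
We put $\MSE_k=\|\bm s^{(k)}-\bm x\|_2^2/N$ and let $\SER_k$ be the fraction of indices with $\mathrm{sign}(s_n^{(k)})\ne x_n$.

The prediction in~\cite[Claim III.1]{hayakawa} uses a random sign $X$ and an independent $H\sim\mathcal N(0,1)$.
It starts from $Z_0=W_0=0$ and solves
\begin{equation}
\min_{\alpha>0}\max_{\beta\ge0}\min_S\left\{\frac{\beta\sqrt\Delta}{2}\Bigl(\alpha+\frac{\E[(S-X)^2]+\sigma^2}{\alpha}\Bigr)-\beta\,\E[H(S-X)]-\frac{\beta^2}2+\frac\rho2\E[(S-Z_k+W_k)^2]\right\},
\end{equation}
where $S$ ranges over square-integrable random variables.
The inner minimizer is written out explicitly in~\cite{hayakawa}, and $S_{k+1}$ is its value at the optimal $(\alpha,\beta)$.
The variables $Z_{k+1}$ and $W_{k+1}$ follow~\eqref{eq:z} and~\eqref{eq:w}.
For fixed $\alpha$, the objective is strongly convex in $S$ and strongly concave in $\beta$.
Exchanging these two operations and eliminating $\beta$ and $\alpha$ gives
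\begin{equation}\label{eq:pred}
S_{k+1}=\operatorname*{arg\,min}_S\left\{\frac12\Bigl(\sqrt{\Delta(\E[(S-X)^2]+\sigma^2)}-\E[H(S-X)]\Bigr)_+^2+\frac\rho2\E[(S-Z_k+W_k)^2]\right\}.
\end{equation}
We use~\eqref{eq:pred} as the definition, since it always has a unique solution.
The predicted errors are $\widehat\MSE_k=\E[(S_k-X)^2]$ and $\widehat\SER_k=\Pr(\mathrm{sign}(S_k)\ne X)$.
When the optimal $\alpha$ is unique, as assumed in~\cite{hayakawa}, the former equals the value $\alpha^2-\sigma^2$ of~\cite[Claim III.2]{hayakawa}.

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}\label{ass:model}
The elements of $\bm A$ are i.i.d.\ $\mathcal N(0,1/N)$, those of $\bm v$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and $\bm x$, $\bm A$, $\bm v$ are independent.
The parameter $\rho>0$ depends on neither $N$ nor $k$.
\end{assumption}
\begin{assumption}[Critical window]\label{ass:window}
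The quantities $\Delta$, $\sigma$, and an iteration scale $K$ depend on $N$.
As $N\to\infty$, we have $K\to\infty$ and
\begin{equation}
\sqrt K\Bigl(\Delta-\frac12\Bigr)\to\delta\in\R,\qquad
\frac{\sigma^2\sqrt K\log K}{4}\to\nu\in[0,\infty),\qquad
\frac KN\to\kappa\in[0,\infty).
\end{equation}
\end{assumption}
The scale $K$ may grow arbitrarily slowly, or as fast as a multiple of $N$.

\subsection{Asymptotic Performance of ADMM in the Critical Window}
For $t\ge0$ and $\mu\in\R$, define
\begin{equation}\label{eq:Gamma}
\Gamma(t;\mu)=
\begin{cases}
\sqrt{\dfrac{\nu^2}{\mu^2}+\Bigl(1-\dfrac{\nu^2}{\mu^2}\Bigr)\exp\Bigl(-\dfrac{2\mu^2t}{\rho}\Bigr)}&(\mu>\nu),\\[3mm]
1&(\mu\le\nu).
\end{cases}
\end{equation}
This function is positive and continuous.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:window}, there are random variables $\delta_N$, determined by $(\bm x,\bm A,\bm v)$ and not depending on $\rho$, such that
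\begin{equation}
\delta_N\Rightarrow\mathcal N(\delta,\kappa/4)
\end{equation}
and, for any fixed $0<t_1<t_2$,
\begin{gather}
\max_{t_1K\le k\le t_2K}\left|\frac{\log K}{2}\MSE_k-\Gamma\Bigl(\frac kK;\delta_N\Bigr)\right|\Pto0,\label{eq:mainMSE}\\
\max_{t_1K\le k\le t_2K}\left|\min\Bigl\{\frac{-\log\SER_k}{\log K},\frac14\Bigr\}-\min\Bigl\{\frac1{8\,\Gamma(k/K;\delta_N)},\frac14\Bigr\}\right|\Pto0.\label{eq:mainSER}
\end{gather}
Both limits also hold for $\widehat\MSE_k$ and $\widehat\SER_k$, with the constant $\delta$ in place of $\delta_N$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
It shows that the error vector has an almost fixed direction, whose elements are distributed as a multiple of $H_+$ up to signs.
Its amplitude $\alpha=\sqrt\Gamma$, measured in units of $\sqrt{2/\log K}$, is the gradient flow started at $\alpha=1$ of
\begin{equation}\label{eq:V}
V(\alpha)=\frac1{4\rho}\Bigl(\mu\alpha+\frac\nu\alpha\Bigr)_+^2,\qquad0<\alpha\le1.
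\end{equation}
The boundary $\alpha=1$ comes from the faces of the cube opposite to $\bm x$.
Only the Gaussian tail of the error reaches these faces, which explains the logarithm.

\section{Performance Prediction and Parameter Tuning}\label{sec:pred}
\subsection{Validity of the Prediction}
If $\kappa=0$, then $\delta_N\Pto\delta$, and the two curves in Theorem~\ref{th:main} coincide.

\begin{corollary}\label{cor:valid}
Under Assumptions~\ref{ass:model} and~\ref{ass:window} with $K=o(N)$, we have $\MSE_k/\widehat\MSE_k\Pto1$ uniformly for $t_1K\le k\le t_2K$.
\end{corollary}

The common curve needs no sampling or scalar optimization.
For instance, if $\kappa=0$ and $\delta>\nu$, then~\eqref{eq:mainMSE} reads
\begin{equation}
\MSE_k^2=(1+o_{\mathrm P}(1))\left[m_\infty^2+\Bigl(\frac4{\log^2k}-m_\infty^2\Bigr)\exp\Bigl(-\frac{2k(\Delta-1/2)^2}{\rho}\Bigr)\right],\qquad m_\infty=\frac{\sigma^2}{2\Delta-1}.
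\end{equation}

\subsection{Limits of Parameter Tuning}
In~\eqref{eq:Gamma}, the parameter $\rho$ only rescales time.
For $\mu>\nu$, the smaller of two fixed values is therefore always better, and no fixed value is optimal.
For $\mu\le\nu$, the parameter has no effect on the leading term.
Taking $K=k$ and $\delta=\nu=\kappa=0$ gives the following statement.

\begin{corollary}\label{cor:log}
Let Assumption~\ref{ass:model} hold with $M=\lfloor N/2\rfloor$ and $\sigma=0$.
If $k\to\infty$ and $k=o(N)$, then
\begin{equation}
\MSE_k\log k\Pto2,\qquad\frac{\log\SER_k}{\log k}\Pto-\frac18.
\end{equation}
\end{corollary}

Thus, for any fixed $\rho$, small $\varepsilon$, and sufficiently large $N$, the MSE is still above $\varepsilon$ after $\exp((2-o(1))/\varepsilon)$ iterations.

\section{Examples}\label{sec:ex}
Both examples use Assumption~\ref{ass:model} with $M=\lfloor N/2\rfloor$ and $\sigma=0$.

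\begin{example}[Failure of Every Deterministic Prediction]
Fix $t>0$, however small, and let $k=\lfloor tN\rfloor$.
Theorem~\ref{th:main} with $K=N$ gives, for $\xi\sim\mathcal N(0,1)$,
\begin{equation}
\frac{\log N}2\MSE_k\Rightarrow\exp\Bigl(-\frac{t\xi_+^2}{4\rho}\Bigr),\qquad
\min\Bigl\{\frac{-\log\SER_k}{\log N},\frac14\Bigr\}\Rightarrow\min\Bigl\{\frac18\exp\Bigl(\frac{t\xi_+^2}{4\rho}\Bigr),\frac14\Bigr\}.
\end{equation}
Fix $C\ge1$.
The rescaled MSE exceeds $1/2$ with positive limiting probability, and it is below $1/(2C^2)$ with positive limiting probability.
An interval whose endpoints have ratio $C^2$ misses one of these ranges.
Hence every deterministic sequence $m_N>0$ satisfies
\begin{equation}
\limsup_{N\to\infty}\Pr\bigl(m_N/C\le\MSE_k\le Cm_N\bigr)<1.
\end{equation}
This applies to an exact state evolution, with or without finite-size corrections.
The SER even fluctuates by powers of $N$.
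The condition $K=o(N)$ in Corollary~\ref{cor:valid} is therefore sharp for all predictions that do not look at the realized data.
\end{example}

\begin{example}[Failure at the Second Iteration]
For every sufficiently small fixed $\rho$, we show that $\widehat\MSE_2-\MSE_2>0.01$ w.h.p.
We use the error coordinates $1-x_ns_n$ of Appendix~\ref{app:main}, in which the box is $[0,2]^N$ and the initial point is $\one$.
Let $\varphi(u)=|u|-2(u-2)_+$ be the reflection in $[0,2]$, and decompose
\begin{equation}
\varphi\bigl((1+H)/2\bigr)=c_0+c_1H+\chi,\qquad\E[\chi]=\E[H\chi]=0,\qquad c_2^2=\E[\chi^2].
\end{equation}
Gaussian integration gives $c_0\approx0.583$, $c_1\approx0.340$, and $c_2\approx0.208$.

W.h.p., the linear step~\eqref{eq:s} is within $O(\rho)$ in operator norm of the projection $\bm P$ onto the kernel of the matrix.
By rotational invariance, the elements of $\bm h=(2\bm P-\bm I)\one$ are asymptotically standard Gaussian, and $\bm P\one=\bm P\bm h=(\one+\bm h)/2$.
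Given $\bm h$, the restriction of $\bm P$ to $\{\one,\bm h\}^\perp$ is a uniformly random projection of relative rank $1/2+o(1)$.
The second error is $\bm P\varphi((\one+\bm h)/2)$ up to $O(\rho)$, so
\begin{equation}
\MSE_2=\tfrac12(c_0+c_1)^2+\tfrac12c_2^2+O(\rho)+o_{\mathrm P}(1),
\end{equation}
where the constant term is about $0.447$.

As $\rho\to0$, the map~\eqref{eq:pred} tends to the projection onto the circular cone $\{e:\sqrt{\E[e^2]}\le\sqrt2\,\E[He]\}$, which has axis $H$ and half-angle $\pi/4$.
The first predicted error tends to $(1+H)/2$, and
\begin{equation}
\widehat\MSE_2\to\tfrac12\Bigl(c_1+\sqrt{c_0^2+c_2^2}\Bigr)^2\approx0.460.
\end{equation}
Thus~\cite[Claim III.2]{hayakawa} is not exact in general, and Corollary~\ref{cor:valid} needs $K\to\infty$.
\end{example}

\section{Conclusion and Future Work}\label{sec:conc}
We have derived the error curve of ADMM with a fixed parameter for the Gaussian box relaxation in its critical window.
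In this window, the single-Gaussian prediction of the MSE is asymptotically exact for $1\ll k\ll N$, and no deterministic prediction extends to $k$ of order $N$.
The results are limits on a logarithmic scale.
We have not quantified their accuracy at moderate $k$ or tested them by simulation.

Several cases remain open.
Our proof does not cover $\rho\to0$ with $N$, or a parameter that changes between iterations.
It identifies the SER exponent only up to the value $1/4$.
It also uses the fact that $\bm x$ is a vertex of the box, so the $\ell_1$ problem at its phase transition needs a further argument.

\appendices
\section{Gaussian Min-Max Inequalities}
We write $\succeq$ for stochastic domination.

\begin{theorem}[Gordon~\cite{gordon}; see also~\cite{toh}]\label{th:gordon}
Let $G\in\R^{m\times n}$, $g\in\R^m$, $h\in\R^n$, and $\zeta\in\R$ have independent standard Gaussian elements.
For $e$ and $r$ in compact sets and a continuous function $\Xi$,
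\begin{equation}
\min_e\max_r\{r^\top Ge+\zeta\|e\|_2\|r\|_2+\Xi(e,r)\}\succeq\min_e\max_r\{\|e\|_2\,g^\top r-\|r\|_2\,h^\top e+\Xi(e,r)\}.
\end{equation}
The function $\Xi$ may also depend on a further minimization variable in a compact set.
Moreover, for $t>0$,
\begin{equation}\label{eq:escape}
\Pr\Bigl(\min_{e\ge0,\ \|e\|_2=1}\|Ge\|_2\le\sqrt{m-1}-\sqrt{n/2}-t\Bigr)\le\exp(-t^2/2).
\end{equation}
\end{theorem}

From now on we drop boldface and use $\ip e{e'}=e^\top e'/N$ and $\|e\|^2=\ip ee$ on both $\R^N$ and $\R^M$.
Let $|e|_\sigma=\sqrt{\|e\|^2+\sigma^2}$.
For a compact set $\mathcal E\subset\R^N$, put
\begin{equation}
\overline\Phi=\min_{e\in\mathcal E}\max_{\|r\|=1}\Bigl\{\ip r{Ae-v}+\frac{\zeta|e|_\sigma}{\sqrt N}\Bigr\},\qquad
\phi=\min_{e\in\mathcal E}\bigl\{\|g\|\,|e|_\sigma-\ip he\bigr\}+\frac{\sigma h_0}{\sqrt N},
\end{equation}
where $h_0$ is another standard Gaussian variable.
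Let $\underline\Phi$ be $\overline\Phi$ with the minimum and maximum exchanged.
Treat $v$ as an additional column, and apply Theorem~\ref{th:gordon} to $\overline\Phi$ and to $-\underline\Phi$.
Since a max-min is at most the corresponding min-max, we obtain
\begin{equation}\label{eq:two}
\overline\Phi\succeq\phi\succeq\underline\Phi.
\end{equation}
If $\mathcal E$ is convex, the minimax theorem also gives
\begin{equation}\label{eq:minimax}
\min_{e\in\mathcal E}\|Ae-v\|=\Bigl(\max_{\|r\|=1}\min_{e\in\mathcal E}\ip r{Ae-v}\Bigr)_+.
\end{equation}
We evaluate $\phi$ with the identity
\begin{equation}\label{eq:id}
\|g\|\|e\|-\ip he=(\|g\|-\|h_+\|)\|e\|+\min_{\tau>0}\frac{\|e-\tau h_+\|^2}{2\tau}+\ip{h_-}e\qquad(e\ne0),
\end{equation}
where the minimum is attained at $\tau=\|e\|/\|h_+\|$.
The variables $\sqrt N\|g\|$ and $\sqrt N\|h_+\|$ have limiting variances $1/2$ and $5/8$, so the central limit theorem gives
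\begin{equation}\label{eq:clt}
D_N:=\sqrt{2K}\,(\|g\|-\|h_+\|)\Rightarrow\mathcal N(\delta,9\kappa/4).
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{A Common Form for ADMM and the Prediction}
We pass to the error coordinates $1-x_ns_n$ and $1-XS$.
Accordingly, we multiply the $n$-th column of $A$ by $-x_n$ and $H$ by $-X$, which preserves their distributions.
The \emph{matrix model} is $\R^N$ with the above inner product, and the \emph{scalar model} is $L^2$ with $\ip e{e'}=\E[ee']$.
Define, respectively,
\begin{equation}
\ell(e)=\|Ae-v\|\qquad\text{and}\qquad\ell(e)=\bigl(\sqrt\Delta\,|e|_\sigma-\ip He\bigr)_+.
\end{equation}
Let $\ell_0$ be the same function without noise, and let $L=\ell^2/2$.
W.h.p., $A$ has operator norm at most $2$ and $\|v\|\le\sigma$.
Then, in both models, $\ell$ is convex, $\ell_0$ is sublinear, and
\begin{equation}
\ell(e+e')\le\ell(e)+\ell_0(e'),\qquad\ell_0(e)\le2\|e\|,\qquad|\ell(e)-\ell_0(e)|\le\sigma.
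\end{equation}
In particular, $\ip{\nabla L(e)}{e'}\le\ell(e)\ell_0(e')$ and $\|\nabla L(e)\|\le2\ell(e)$.

Let $\Pi$ be the projection onto $\mathcal B=\{e:0\le e\le2\}$.
Both iterations start from $u_0=\one$ and read
\begin{equation}
\begin{gathered}
z_k=\Pi u_k,\qquad w_k=u_k-z_k,\qquad s_{k+1}+d_{k+1}=z_k-w_k,\qquad d_{k+1}=\nabla L(s_{k+1})/\rho,\\
u_{k+1}=s_{k+1}+w_k=z_k-d_{k+1}.
\end{gathered}
\end{equation}
The MSE is $\|s_k\|^2$.
This is the Douglas--Rachford iteration, so $u_k\mapsto s_{k+1}$ and $u_k\mapsto u_{k+1}$ are nonexpansive~\cite{eb}.

We have $u_k-u_{k+1}=z_k-s_{k+1}=w_k+d_{k+1}$, and $w_k$ is normal to $\mathcal B$ at $z_k$.
Hence, for every $b\in\mathcal B$,
\begin{equation}\label{eq:E0}
\ip{u_k-u_{k+1}}{u_{k+1}-b}=\ip{d_{k+1}}{s_{k+1}-b}+\ip{w_k}{z_k-b}\ge\frac{\ell(s_{k+1})^2-\ell(b)^2}{2\rho}.
\end{equation}
With $R_k^2=\|u_{k+1}-u_k\|^2+\ell(s_{k+1})^2/\rho$, it follows that
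\begin{gather}
\|u_{k+1}-b\|^2+R_k^2\le\|u_k-b\|^2+\ell(b)^2/\rho,\label{eq:E1}\\
\ell(z_k)+\|w_k\|\le C_\rho R_k,\label{eq:E2}
\end{gather}
where $C_\rho$ depends only on $\rho$.

\subsection{Three Lemmas}
Put $a=\sqrt{2/\log K}$.
Note that $\sigma=O(K^{-1/4})=o(a)$ and $N^{-1/2}=O(K^{-1/2})$.
All vectors depend on $N$, and their limits refer to $\|\cdot\|$.
A bounded sequence $e$ is \emph{almost nonnegative} if $\ip{e_-}\one\to0$.
We write $\mathcal W$ for the quadratic Wasserstein distance between distributions, identifying a vector with the empirical distribution of its elements.

In the matrix model, the lemmas follow from countably many statements that hold w.h.p.
A diagonal argument gives events $\Omega_N$ with $\Pr(\Omega_N)\to1$ such that each of these statements holds on $\Omega_N$ for large $N$.
The lemmas apply to any sequence or subsequence of realizations in $\Omega_N$, and the vectors in them may depend on the realization.
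They also hold in the scalar model, with $\delta_N=\delta$.

\begin{lemma}[The slow direction]\label{lem:ray}
There is a unit vector $p\ge0$ with $\ell_0(p)\to0$ and $\mathcal W(p,\sqrt2H_+)\to0$ such that:
\begin{itemize}
\item[(i)] If $e$ is almost nonnegative and $\ell_0(e)\to0$, then $e-\|e\|p\to0$.
\item[(ii)] If $e\ge0$, $\|e\|=1$, and $\ell_0(e)\le K^{-1/4+o(1)}$, then $\mathcal W(e,\sqrt2H_+)^2\le K^{-1/4+o(1)}$.
\end{itemize}
\end{lemma}
In particular, $p^2$ is uniformly integrable and $\ip p\one\to1/\sqrt\pi$.

\begin{lemma}[The residual along the slow direction]\label{lem:land}
There are $\delta_N\Rightarrow\mathcal N(\delta,\kappa/4)$, determined by $(A,v)$, such that:
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $N$, all $b\in\mathcal B$ with $\|b\|\ge(1+\varepsilon)a$ satisfy $\ell(b)\ge K^{-1/2+\varepsilon'}$.
\item[(ii)] Suppose that $\delta_N\to\mu\in\R$ and $0<\alpha\le1$. Every $b\in\mathcal B$ with $b=\alpha ap+o(a)$ satisfies
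\[
\liminf\frac{\sqrt{2K}}a\,\ell(b)\ge\Bigl(\mu\alpha+\frac\nu\alpha\Bigr)_+,
\]
and some such sequence $b_\alpha$ attains this bound as a limit.
\end{itemize}
\end{lemma}

\begin{lemma}[Arrival along the slow direction]\label{lem:entry}
Suppose that $\delta_N\to\mu\in\R$.
Along a further subsequence, there are indices $k_0=o(K)$ with $u_{k_0}=ap+o(a)$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:ray}--\ref{app:entry}.
Since $\delta_N$ is tight, it suffices to fix realizations in $\Omega_N$ with $\delta_N\to\mu$ and to prove~\eqref{eq:mainMSE} and~\eqref{eq:mainSER} along a subsequence.
The rest of this appendix is deterministic and applies to both models.

\subsection{Convergence of the MSE}
Consider $k_0\le k\le k_0+t_2K$.
By Lemma~\ref{lem:land}(ii) and~\eqref{eq:V}, we have $K\ell(b_\beta)^2/(\rho a^2)\to2V(\beta)$ for $0<\beta\le1$.
Summing~\eqref{eq:E1} with $b=b_1$ gives
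\begin{equation}\label{eq:bounds}
\|u_k\|=O(a),\qquad\sum_kR_k^2=O(a^2),\qquad R_{k_0}=o(a).
\end{equation}
The step lengths $\|u_{k+1}-u_k\|$ are nonincreasing, so they are all $o(a)$.
Hence $\ell(s_{k+1})$ starts at $o(a)$, changes by $o(a)$ per step, and has sum of squares $O(a^2)$.
This forces $\max_k\ell(s_{k+1})=o(a)$.
By~\eqref{eq:E2} and Lemma~\ref{lem:ray}(i), each of $u_k$, $z_k$, and $s_{k+1}$ equals $\|u_k\|p+o(a)$, uniformly in $k$.

Let $\alpha_N(t)=\|u_{k_0+\lfloor tK\rfloor}\|/a$, so that $\alpha_N(0)\to1$.
For fixed $\beta\in(0,1]$, inequality~\eqref{eq:E1} gives, uniformly in $t'\le t$,
\begin{equation}\label{eq:equi}
(\alpha_N(t)-\beta)^2\le(\alpha_N(t')-\beta)^2+2V(\beta)(t-t')+o(1).
\end{equation}
By~\eqref{eq:bounds}, every block of $\lceil K/\log K\rceil$ indices contains one with $R_k=O(K^{-1/2})$.
There $\|u_k\|\le(1+o(1))a$ by~\eqref{eq:E2} and Lemma~\ref{lem:land}(i).
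Applying~\eqref{eq:equi} with $\beta$ in arbitrarily fine finite nets of $(0,1]$ shows first that $\sup_t\alpha_N(t)\le1+o(1)$, and then that $\alpha_N$ is asymptotically equicontinuous.
A subsequence therefore converges uniformly to a continuous $\alpha:[0,t_2]\to[0,1]$ with $\alpha(0)=1$.

Fix $t'<t$, and let $\bar\alpha$ be the mean of $\alpha$ on $[t',t]$.
Let $\bar s$ and $\bar z$ be the means of $s_{k+1}$ and $z_k$ over the corresponding indices.
The differences $s_{k+1}-z_k=u_{k+1}-u_k$ telescope, so $\bar s-\bar z=O(a/K)$.
Moreover, $\bar z\in\mathcal B$ and $\bar z=\bar\alpha ap+o(a)$.
We sum~\eqref{eq:E1}, apply Jensen's inequality to $\ell^2$, and use Lemma~\ref{lem:land}(ii) for $\bar z$.
If $\bar\alpha>0$, this yields
\begin{equation}\label{eq:evi}
(\alpha(t)-\beta)^2-(\alpha(t')-\beta)^2\le2(t-t')\bigl(V(\beta)-V(\bar\alpha)\bigr)\qquad(0<\beta\le1).
\end{equation}

Put $\alpha_*(t)=\sqrt{\Gamma(t;\mu)}$.
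If $\mu>\nu$, differentiation shows that $\alpha_*'=-V'(\alpha_*)$.
If $\mu\le\nu$, the constant $\alpha_*=1$ minimizes $V$ on $(0,1]$.
Since $V$ is convex, in both cases
\begin{equation}\label{eq:evistar}
\alpha_*'(t)(\alpha_*(t)-\beta)\le V(\beta)-V(\alpha_*(t))\qquad(0<\beta\le1).
\end{equation}
At a time $t$ with $\alpha(t)>0$, use~\eqref{eq:evi} on $[t,t+\eta]$ with $\beta=\alpha_*(t)$, and use~\eqref{eq:evistar} with $\beta=\alpha(t)$.
The potential terms cancel as $\eta\downarrow0$, so the upper right derivative of $(\alpha-\alpha_*)^2$ is nonpositive.
Thus $\alpha=\alpha_*$ as long as $\alpha>0$, and hence on all of $[0,t_2]$.
Since $k_0=o(K)$, this proves~\eqref{eq:mainMSE}.

\subsection{Convergence of the SER}
Let $t_1K\le k+1\le t_2K$.
Monotonicity of the step lengths and~\eqref{eq:bounds} give $\|s_{k+1}-z_k\|=\|u_{k+1}-u_k\|=O(K^{-1/2})$.
Then~\eqref{eq:E0} with $b=b_1$ gives $\ell(s_{k+1})=O(K^{-1/4})$, and hence $\ell_0(z_k)=O(K^{-1/4})$.
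By Lemma~\ref{lem:ray}(ii),
\[
\mathcal W\bigl(s_{k+1},\sqrt2\|z_k\|H_+\bigr)^2\le K^{-1/4+o(1)}.
\]
A symbol is wrong when its error coordinate exceeds $1$, and correct when it is below $1$.
For fixed $\eta\in(0,1)$, Markov's inequality under an optimal coupling gives
\[
\Pr(\sqrt2\|z_k\|H>1+\eta)-K^{-1/4+o(1)}\le\SER_{k+1}\le\Pr(\sqrt2\|z_k\|H>1-\eta)+K^{-1/4+o(1)}.
\]
The two probabilities are $K^{-(1\pm\eta)^2/(8\Gamma(k/K;\mu))+o(1)}$.
Letting $\eta\to0$ proves~\eqref{eq:mainSER}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ray}}\label{app:ray}
\subsection{Uniqueness and Existence of the Direction}
For $T>0$, we have
\begin{equation}\label{eq:neg}
\ip{h_-}e\ge-T\ip{e_-}\one-\|(h_--T)_+\|\|e\|.
\end{equation}
In the scalar model, take $p=\sqrt2H_+$.
Both claims then follow from~\eqref{eq:id} and~\eqref{eq:neg} with $(\|g\|,h)$ replaced by $(\sqrt\Delta,H)$.

In the matrix model, we use the bound $\E[\mathcal W(h,H)^2]=O(N^{-1/2})$~\cite[Theorem 1]{fg}.
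Fix $\varepsilon>0$, and consider the unit vectors with $\ip{e_-}\one\le\eta$ and $\mathcal W(e,\sqrt2H_+)\ge\varepsilon$.
On this set, the middle term of~\eqref{eq:id} is at least $\varepsilon^2/3$ w.h.p.
For small $\eta$, inequalities~\eqref{eq:neg} and~\eqref{eq:two} with $\sigma=0$ therefore give $\|Ae\|\ge\varepsilon^2/4$ on the whole set w.h.p.
The same argument with $e\ge0$ and $\varepsilon^2=K^{-1/4+\varepsilon'}$, for small fixed $\varepsilon'>0$, proves (ii).

Consequently, every almost nonnegative unit sequence $e$ with $Ae\to0$ satisfies $\mathcal W(e,\sqrt2H_+)\to0$ and $\ip e\one\to1/\sqrt\pi$.
If $e$ and $e'$ are two such sequences, then $\ip{e+e'}\one\to2/\sqrt\pi$.
The normalized sum is then a third such sequence, which forces $\|e+e'\|\to2$ and $e-e'\to0$.
This proves (i) once one such sequence $p$ is found.

Let $N'=\lfloor(1-K^{-1/4})N\rfloor$.
Let $\hat e$ minimize $\|Ae\|$ over the vectors $e\ge0$ that are supported on the first $N'$ indices and satisfy $\ip e\one=1$.
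Deleting the other indices lowers $\|h_+\|$ by order $K^{-1/4}$.
Hence~\eqref{eq:two} and~\eqref{eq:id}, applied to the nonnegative unit vectors with this support, show that $A\hat e\ne0$ w.h.p.
For an upper bound, add the constraint $\|e\|\le2$ and use~\eqref{eq:two} and~\eqref{eq:minimax}.
The feasible multiple of the restriction of $h_+$ has norm tending to $\sqrt\pi<2$, and~\eqref{eq:id} is $o_{\mathrm P}(1)$ there.
Thus $\|A\hat e\|\Pto0$.
Since $\|\hat e\|\ge1$, we can take $p=\hat e/\|\hat e\|$.\hfill$\blacksquare$

\subsection{The Dual Direction}
The next two appendices need a companion statement for the matrix model.
Let $r_*=A\hat e/\|A\hat e\|$.

\begin{lemma}\label{lem:dual}
We have $\mathcal W(A^\top r_*,H_+)\to0$, and:
\begin{itemize}
\item[(i)] If $r$ is bounded and $A^\top r$ is almost nonnegative, then $r-\|r\|r_*\to0$.
\item[(ii)] If $e$ and $A^\top Ae$ are almost nonnegative and $\ip ep\to0$, then $Ae\to0$.
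\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal Q=\{q:\|q\|\le2,\ \ip{q_-}\one\le\eta,\ \mathcal W(q,H_+)\ge\varepsilon\}$.
By Theorem~\ref{th:gordon}, the minimum of $\|A^\top r-q\|$ over $\|r\|=1$ and $q\in\mathcal Q$ dominates $\min_{\mathcal Q}\|h-q\|-\|g\|$, up to $O_{\mathrm P}(N^{-1/2})$.
We have
\[
\|h-q\|^2=\|h_-\|^2+\|q-h_+\|^2+2\ip{h_-}q,\qquad\|h_-\|-\|g\|\Pto0.
\]
By~\eqref{eq:neg}, the minimum is positive w.h.p.\ when $\eta$ is small in terms of $\varepsilon$.
Thus $\mathcal W(A^\top r,H_+)\to0$ whenever $\|r\|=1$ and $A^\top r$ is almost nonnegative.
Adding two such sequences and comparing means, as above, shows that their difference tends to zero.
The optimality of $\hat e$ gives $(A^\top r_*)_n>0$ for $n\le N'$, so $r_*$ is one of them.
This proves the first claim and (i).

For (ii), let $\mathcal I$ be the support of $p$.
The columns in $\mathcal I$ lie on one affine hyperplane, so $|\mathcal I|\le M$ almost surely.
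Together with $\mathcal W(p,\sqrt2H_+)\to0$, this shows that $|\mathcal I|/N\to1/2$ and that only $O(\varepsilon)N+o(N)$ indices satisfy $0<p_n\le\varepsilon$.

For a fixed value of $\mathcal I$, the vector $r_*$ is the direction of the point nearest to the origin in the affine hull of these columns.
The optimality conditions involve the other columns only through their inner products with $r_*$.
Given $\mathcal I$, the columns in $\mathcal I$, and $A^\top r_*$, the projections of the other columns onto $r_*^\perp$ are therefore i.i.d.\ Gaussian.

For an index set $\mathcal J$, let $P_{\mathcal J}$ project onto the orthogonal complement of $r_*$ and the columns in $\mathcal J$.
Condition also on these columns, and apply~\eqref{eq:escape} with $m\ge M-1-|\mathcal J|$ and $n\le N/2+o(N)$.
Since $1/\sqrt2-1/2>0.2$, there are constants $c,\varepsilon_0>0$ such that, for each $\mathcal J$ with $|\mathcal J|\le\varepsilon_0N$,
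\begin{equation}\label{eq:trans}
\|P_{\mathcal J}Ae'\|\ge0.1\|e'\|\quad\text{for all $e'\ge0$ supported outside $\mathcal I\cup\mathcal J$}
\end{equation}
fails with conditional probability at most $\exp(-cN)$.
After decreasing $\varepsilon_0$, a union bound gives~\eqref{eq:trans} for all these $\mathcal J$ w.h.p.

Now let $e$ be as in (ii).
Uniform integrability of $p^2$ gives $\ip{e_-}p\to0$, and hence $\ip{|e|}p\to0$.
Thus $e$ tends to zero in empirical measure on $\mathcal I$, and $e_-$ does so everywhere.
We can therefore write $e=e'+e''+o(1)$, where $e''$ is the restriction of $e$ to a set $\mathcal J$ of size $o(N)$ and $e'\ge0$ is supported outside $\mathcal I\cup\mathcal J$.
By (i), $Ae=\|Ae\|r_*+o(1)$.
Hence $P_{\mathcal J}Ae'\to0$, and~\eqref{eq:trans} gives $e'\to0$.
Finally, $\|Ae\|=\ip{A^\top r_*}{e''}+o(1)\to0$, because $(A^\top r_*)^2$ is uniformly integrable.
\end{IEEEproof}

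\section{Proof of Lemma~\ref{lem:land}}
We first treat the matrix model.

\subsection{Proof of (i)}
Let $b\in\mathcal B$ with $\|b\|\ge(1+\varepsilon)a$, and put $\tau=\|b\|/\|h_+\|$.
W.h.p., $2/\tau\le T:=\sqrt{\log K}/(1+\varepsilon/2)$ for all such $b$.
Since $b\le2$, the middle term of~\eqref{eq:id} is at least $\frac\tau2\|(h-T)_+\|^2$, where
\[
\|(h-T)_+\|^2=K^{-\frac1{2(1+\varepsilon/2)^2}+o(1)}+O_{\mathrm P}(N^{-1/2}).
\]
The first term of~\eqref{eq:id} is $\|b\|\,O_{\mathrm P}(K^{-1/2})$, the third is nonnegative, and $|b|_\sigma\ge\|b\|$.
The terms containing $\zeta$ and $h_0$ are $O_{\mathrm P}(K^{-1/2})$.
The claim follows from~\eqref{eq:two}.

\subsection{Proof of (ii)}
Put $\omega=a\sqrt{\pi/K}$ and
\begin{equation}
\mathcal P_\alpha=\Bigl\{b\in\mathcal B:\ip b\one=\frac{\alpha a}{\sqrt\pi},\ \|b\|\le2a\Bigr\},\qquad
F_\alpha(\theta)=\frac{\sqrt{2K}}a\min_{b\in\mathcal P_\alpha}\ell(b+\theta\omega\one).
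\end{equation}
We show that, for rational $\alpha\in(0,1)$,
\begin{equation}\label{eq:Flimit}
F_\alpha(0)-(\delta_N\alpha+\nu/\alpha)_+\Pto0.
\end{equation}
The shift $\theta\in[0,\log K]$ serves to make the minimum positive, so that both sides of~\eqref{eq:two} can be used.

\emph{Step 1: A test vector.}
Choose $\varepsilon>0$ with $\alpha^2(1+\varepsilon)<1$, and put $T^2=(1+\varepsilon)\log K$.
Let $b^\circ=\tau\min(h_+,T)$, where $\tau=(\sqrt2\alpha+o_{\mathrm P}(1))a$ is chosen to give the required mean.
Then $b^\circ\in\mathcal P_\alpha$ w.h.p.\ and $\|b^\circ\|/a\Pto\alpha$.
At $e=b^\circ+\theta\omega\one$, the middle term of~\eqref{eq:id} is at most
\[
\tau\|(h-T)_+\|^2+\theta^2\omega^2/\tau=o_{\mathrm P}(a/\sqrt K),
\]
and the third term equals $\theta\omega\ip{h_-}\one$.
Also, $|e|_\sigma-\|e\|=(1+o_{\mathrm P}(1))\sigma^2/(2\alpha a)$.
Therefore
\begin{equation}\label{eq:AO}
\frac{\sqrt{2K}}a\bigl(\|g\|\,|e|_\sigma-\ip he\bigr)=\alpha D_N+\frac\nu\alpha+\theta+o_{\mathrm P}(1).
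\end{equation}
By~\eqref{eq:id}, the right side is also a uniform lower bound over the points $e\in\mathcal P_\alpha+\theta\omega\one$ with $\|e\|=(\alpha+o(1))a$.
From~\eqref{eq:two},~\eqref{eq:minimax}, and~\eqref{eq:AO}, we get $F_\alpha(0)=O_{\mathrm P}(1)$.

\emph{Step 2: Dependence on the shift.}
The function $F_\alpha$ is $2\sqrt{2\pi}$-Lipschitz.
Uniformly in $\theta$, every minimizer $b$ thus has $\ell_0(b)=o(a)$, and Lemma~\ref{lem:ray}(i) gives $b=\alpha ap+o(a)$.
In particular, the norm constraint is inactive.

If $F_\alpha(\theta)>0$, let $r$ be the unit vector in the direction of the optimal residual.
Then $b$ minimizes $\ip{A^\top r}{\cdot}$ among the points of $\mathcal B$ with the same mean, and the minimum is $\ip r{Ab}=o(a)$.
If a fixed fraction $\eta$ of the elements of $A^\top r$ were below $-\eta$, a feasible multiple of their indicator would give a value at most $-\eta\alpha a/\sqrt\pi$.
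Hence $A^\top r$ is almost nonnegative, and Lemma~\ref{lem:dual} gives
\[
r=r_*+o(1),\qquad F_\alpha'(\theta)=\sqrt{2\pi}\,\ip{A^\top r}\one=1+o(1),
\]
uniformly where $F_\alpha(\theta)>0$.
If a deterministic sequence $\theta_N\to\infty$ grows slowly enough, it follows for every rational $\alpha\in(0,1)$ that
\begin{equation}\label{eq:shift}
F_\alpha(0)=(F_\alpha(\theta_N)-\theta_N)_++o_{\mathrm P}(1).
\end{equation}

\emph{Step 3: The limit law.}
Put $Y_\alpha=(F_\alpha(\theta_N)-\theta_N-\nu/\alpha)/\alpha$.
Let $\mathcal E$ consist of the points of $\mathcal P_\alpha+\theta_N\omega\one$ whose norm is within $\varepsilon_Na$ of $\alpha a$.
Here $\varepsilon_N\to0$ so slowly that $\mathcal E$ contains the shifted minimizers and the shifted test vector w.h.p.
After scaling by $\sqrt{2K}/a$, the term containing $\zeta$ is $\alpha\sqrt{2\kappa}\,\zeta+o_{\mathrm P}(1)$ uniformly on $\mathcal E$, and $\phi$ is given by~\eqref{eq:AO}.

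The first inequality in~\eqref{eq:two} shows that $F_\alpha(\theta_N)>0$ w.h.p.
On this event,~\eqref{eq:minimax} for the full convex set shows that the max-min and the min-max of $\ip r{Ae-v}$ over $\mathcal E$ coincide.
Indeed, restriction to $\mathcal E$ can only increase the former, and it leaves the latter unchanged.
The two inequalities in~\eqref{eq:two} and the limit~\eqref{eq:clt} now give
\[
Y_\alpha+\sqrt{2\kappa}\,\zeta\Rightarrow\mathcal N(\delta,9\kappa/4).
\]
Since $\zeta$ is independent of $Y_\alpha$, division of characteristic functions yields $Y_\alpha\Rightarrow\mathcal N(\delta,\kappa/4)$.

\emph{Step 4: One variable for all amplitudes.}
Write $A=G/\sqrt N$ and $v=\sigma g_0$.
The variable $Y_\alpha$ is a Lipschitz function of the standard Gaussian array $(G,g_0)$, with a constant bounded in $N$.
By Step 2, w.h.p.\ its gradient with respect to $G$ is
\[
\sqrt{\frac{2K}N}\,\frac{r(b+\theta_N\omega\one)^\top}{N\alpha a}=\sqrt{\frac{2K}N}\,\frac{r_*p^\top}N+o(1)
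\]
in Frobenius norm.
Its gradient with respect to $g_0$ is $O(\sigma/a)=o(1)$.
The leading term does not depend on $\alpha$.
The Gaussian Poincar\'e inequality $\mathrm{Var}(f)\le\E\|\nabla f\|_2^2$ therefore gives $\mathrm{Var}(Y_\alpha-Y_{1/2})\to0$.
As the two variables have the same limit law, their difference tends to zero in probability.
With $\delta_N=Y_{1/2}$, equation~\eqref{eq:shift} proves~\eqref{eq:Flimit}.

\emph{Step 5: Conclusion.}
Suppose that $\delta_N\to\mu$.
The function $\alpha\mapsto F_\alpha(0)$ is convex.
Hence~\eqref{eq:Flimit} holds locally uniformly on $(0,1)$, and $\liminf F_{\alpha_N}(0)\ge(\mu+\nu)_+$ whenever $\alpha_N\to1$.
A vector $b=\alpha ap+o(a)$ in $\mathcal B$ belongs to some $\mathcal P_{\alpha_N}$ with $\alpha_N\to\alpha$, which proves the lower bound.
The minimizers provide $b_\alpha$ for $\alpha<1$, and a diagonal choice provides $b_1$.

In the scalar model, replace $(\|g\|,h)$ by $(\sqrt\Delta,H)$, so that $D_N\to\delta$.
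No comparison inequality is needed.
The computation for (i) applies directly, and Step 1 with $\theta=0$ gives both the lower bound and the vectors $b_\alpha$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:entry}}\label{app:entry}
Pass to a subsequence along which $\|u_k\|\to\lambda_k$ for every fixed $k$.
By~\eqref{eq:E1} with $b=0$, the sequence $\lambda_k$ is nonincreasing, and $\lambda_0=1$.
We first prove
\begin{equation}\label{eq:lambda}
\lambda_k>0\ \text{for all }k,\qquad\lambda_k\to0,\qquad\limsup_{k\to\infty}\lambda_{k+1}/\lambda_k=1.
\end{equation}
We use the following consequence of $u_{k+1}=z_k-d_{k+1}$, valid whenever $\|u_k\|=O(1)$:
\begin{equation}\label{eq:pos}
\ip{u_{k+1}}p\ge\ip{z_k}p-O(\ell_0(p))\ge-O(\ell_0(p)).
\end{equation}

\subsection{The Error Tends to Zero but Cannot Collapse}
Suppose that $\inf_k\lambda_k>0$.
Summing~\eqref{eq:E1} with $b=0$ over a slowly growing number of steps gives indices $j$ with $R_j\to0$ and $\|u_j\|$ bounded away from zero.
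By~\eqref{eq:E2} and Lemma~\ref{lem:ray}(i), $z_j=\|u_j\|p+o(1)$.
This is impossible, because $z_j\le2$ and $H_+$ is unbounded.
Thus $\lambda_k\to0$.

Next, we show that there is $c>0$ with
\begin{equation}\label{eq:nocollapse}
\lambda_{k+1}\ge c\lambda_k\quad\text{for all }k.
\end{equation}
Otherwise there are constant or slowly growing indices $k=k_N$ such that, with $\lambda=\|u_k\|$, all of $\|u_{k+1}\|$, $\sigma$, and $\ell_0(p)$ are $o(\lambda)$.
Inequality~\eqref{eq:E0} with $b=0$ gives $\ell(s_{k+1})=o(\lambda)$.
It follows in turn that $d_{k+1}=o(\lambda)$, $z_k=o(\lambda)$, and $s_{k+1}=-u_k+o(\lambda)$.
Hence $\ell_0(-u_k/\lambda)\to0$.

We have $(u_k)_+=z_k+(u_k-2)_+$, and the second term is supported on a set of measure at most $\|z_k\|^2/4\to0$.
Thus $-u_k/\lambda$ is almost nonnegative, and Lemma~\ref{lem:ray}(i) gives $u_k=-\lambda p+o(\lambda)$.
This contradicts~\eqref{eq:pos} if $k\ge1$, and $u_0=\one$ if $k=0$.

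\subsection{The Error Cannot Decay Geometrically}
Suppose that $\lambda_{k+1}\le\gamma\lambda_k$ for all large $k$, with $\gamma<1$.
Let $k=k_N\to\infty$, $m=2k$, and $\lambda=\lambda_k$.
Let $k$ grow so slowly that $\|u_j\|/\lambda_j\to1$ uniformly for $j\le m$ and $k(\sigma+\ell_0(p))=o(\lambda)$.
Then $\|u_j\|\le2\gamma^{j-k}\lambda$ for $k\le j\le m$, and $u_m=o(\lambda)$.
The vector
\[
f=\sum_{j=k}^m(u_j-2)_+
\]
has norm $O(\lambda)$ and is supported on a set of measure $O(\lambda^2)\to0$.
Hence $\ip f\one=o(\lambda)$ and $\ip fp=o(\lambda)$.

Insert $z_j\ge u_j-(u_j-2)_+$ into~\eqref{eq:pos} and sum up to $m$.
This gives $\ip{u_j}p\le o(\lambda)$, and~\eqref{eq:pos} also gives the matching lower bound.
Using~\eqref{eq:pos} once more for $z_j\ge0$, we obtain, uniformly for $k\le j<m$,
\begin{equation}\label{eq:orth}
\ip{u_j}p,\quad\ip{z_j}p,\quad\ip{d_{j+1}}p,\quad\ip{s_{j+1}}p\quad\text{are all }o(\lambda).
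\end{equation}
We claim that $d_{j+1}=o(\lambda)$ uniformly in this range.

In the scalar model, $\ip Hp=1/\sqrt2$ and $\ell(e)\le2|e|_\sigma$.
Differentiating $L$ gives
\[
-\rho\ip{d_{j+1}}p\ge\ell(s_{j+1})/\sqrt2-2|\ip{s_{j+1}}p|,
\]
so the claim follows from~\eqref{eq:orth}.

In the matrix model, take any $j=j_N$ in the range and put $e=\sum_{i=j}^{m-1}s_{i+1}$.
Since $w_i\le(u_i-2)_+$, telescoping gives
\begin{align*}
e&=\sum_{i=j}^{m-1}z_i+u_m-u_j\ \ge\ u_m-f,\\
\frac1\rho A^\top Ae+o(\lambda)=\sum_{i=j}^{m-1}d_{i+1}&=z_j-\sum_{i=j+1}^{m-1}w_i-u_m\ \ge\ -u_m-f.
\end{align*}
Thus $e/\lambda$ and $A^\top Ae/\lambda$ are bounded and almost nonnegative.
Each term $\ip{s_{i+1}}p$ is uniformly $o(\lambda)$ and is also $O(\gamma^{i-k}\lambda)$, so $\ip ep=o(\lambda)$.
Lemma~\ref{lem:dual}(ii) now gives $Ae=o(\lambda)$.
All tail sums of the $d_{i+1}$ are therefore uniformly $o(\lambda)$, and taking differences proves the claim.

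In both models, $\|z_{j+1}-z_j\|\le\|d_{j+1}\|$.
For every fixed $i$, we get $\|z_k\|\le\|u_{k+i}\|+o(\lambda)\le(2\gamma^i+o(1))\lambda$.
Hence $z_k=o(\lambda)$ and $u_{k+1}=z_k-d_{k+1}=o(\lambda)$.
This contradicts~\eqref{eq:nocollapse} and completes the proof of~\eqref{eq:lambda}.

\subsection{The Iterates Remain Close to the Slow Direction}
Fix $0<\varepsilon<1/7$.
Call an index $j$ \emph{slow} if $R_j\le\eta\|u_j\|$.
By~\eqref{eq:E2} and Lemma~\ref{lem:ray}(i), we can choose $\eta>0$ so that, for large $N$, every slow $j$ with $\|u_j\|\ge a$ satisfies $\bigl\|u_j-\|u_j\|p\bigr\|\le\varepsilon\|u_j\|$.
Put $n=\lceil\eta^{-2}\rceil$.
By uniform integrability, there is a constant $T$ such that $p'=\min(p,T)$ satisfies, for large $N$,
\[
\|p'-p\|\le\varepsilon,\qquad\ell_0(p')+\sigma/a\le\varepsilon\sqrt{\rho/n}.
\]

Let $j$ be slow with $a\le\|u_j\|\le2/T$.
Then $b=\|u_j\|p'$ belongs to $\mathcal B$, and~\eqref{eq:E1} gives
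\[
\|u_{j+i}-b\|^2+\sum_{l<i}R_{j+l}^2\le9\varepsilon^2\|u_j\|^2\qquad(1\le i\le n+1).
\]
It follows that
\begin{equation}\label{eq:stay}
\bigl\|u_{j+i}-\|u_j\|p\bigr\|\le4\varepsilon\|u_j\|\qquad(1\le i\le n).
\end{equation}
Moreover, some $i\in\{1,\dots,n\}$ has $R_{j+i}\le3\varepsilon\eta\|u_j\|\le\eta\|u_{j+i}\|$.
Thus one of the next $n$ indices is slow again.

By~\eqref{eq:lambda} and~\eqref{eq:E1} with $b=0$, there is a fixed index $j_1$ that is slow for large $N$ and has $0<\lambda_{j_1}<1/T$.
Now sum~\eqref{eq:E1} from $j_1$ with $b=b_1$, for which $\ell(b_1)^2=O(a^2/K)$.
This shows that $\|u_j\|\le\|u_{j_1}\|+O(a)\le2/T$ for $j_1\le j\le K$.
It also shows that $R_j=O(\sqrt{(\log K)/K})$ for one of the $\lceil K/\log K\rceil$ indices after $j_1$.
At that index, $\|u_j\|\le(1+\varepsilon)a$ by~\eqref{eq:E2} and Lemma~\ref{lem:land}(i).

Let $k_0$ be the first index after $j_1$ with $\|u_{k_0}\|\le(1+\varepsilon)a$, so that $k_0=O(K/\log K)$.
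Let $j$ be the last slow index in $[j_1,k_0)$.
Then $\|u_j\|>a$ and $k_0\le j+n$.
By~\eqref{eq:stay}, we have $\|u_j\|=(1+O(\varepsilon))a$ and $\|u_{k_0}-ap\|=O(\varepsilon)a$, with absolute constants.
Letting $\varepsilon\to0$ slowly with $N$ proves the lemma.\hfill$\blacksquare$

\end{document}
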